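# Learning DNF From Uniform Examples Labeled by a Crowd of Consistently Ignorant Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Frazier, Goldman, Mishra and Pitt studied teachers who answer "?" exactly when their knowledge leaves a label open, and showed that such ignorance can make an easy learning problem hard. We show that it can also make an apparently hard problem easy.

In our model, independent uniform examples are labeled by teachers drawn from a population. Each teacher doubts a hidden set of attribute values, and gives a label only when the values it trusts determine one. We assume that each value is doubted with probability between $c$ and $1-c$, whatever the status of the other values, for a constant $c>0$. If the learner may see polynomially many examples from each teacher, then DNF formulas are learnable in polynomial time without membership queries. With an omniscient teacher, the same problem requires $n^{\Omega(\log n)}$ time in the statistical query model. When the target is a decision tree, the learner can also identify the gaps of a randomly drawn teacher.

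We also treat teachers who label only one uniform example each, assuming that values are doubted independently at constant, randomly perturbed rates. Decision trees remain learnable in polynomial time. So do DNF formulas, if each example is shown with its doubted values erased.

> "Everybody is ignorant, only on different subjects."
> – Will Rogers (1879–1935)

## 1 Introduction

Labeled data usually comes from people who know only part of the subject. One physician will accept a positive result from a certain test but put no faith in a negative one, and a colleague will have different reservations. A careful physician gives a diagnosis only when the trusted findings settle it, and otherwise says "I don't know."

Frazier, Goldman, Mishra and Pitt [FGMP96] formalized careful ignorance. Their *consistently ignorant teacher* regards a set of concepts as possible, and answers "?" exactly when these concepts disagree. They asked which classes remain learnable when an omniscient teacher is replaced by such a teacher. Most of their evidence of hardness consists of reductions from the problem of learning DNF formulas.

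In this paper we ask the opposite question: can ignorant teachers convey something that an omniscient teacher cannot convey efficiently? DNF is the natural test. From uniform random examples with complete labels, the best known algorithms for polynomial-size DNF take time $n^{O(\log n)}$ [Ver90], and statistical query algorithms can do no better [BFJ+94]. We show that a crowd of consistently ignorant teachers removes this barrier.

In Section 3 we define the model. A teacher doubts some of the $2n$ *readings* "attribute $i$ has value $v$," and labels an example only if its other readings force the label. Examples are independent and uniform, and every label that is given is correct. The learner knows which examples were labeled by the same teacher, but it is never told what a teacher doubts. We assume that the population of teachers is *$c$-unpredictable*: conditioned on the status of all other readings, each reading is doubted with probability in $[c,1-c]$. A fair coin for each reading is one such population. The population need not depend on the target, so the teachers are not colluding with the learner.

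Section 4 proves our main result, Theorem 8. From any $c$-unpredictable population, $s$-term DNF formulas can be learned under the uniform distribution, to error $\epsilon$ and with confidence $1-\delta$, in time
$$\mathrm{poly}(n,\log(1/\delta))\cdot(2s/\epsilon)^{O(\log(1/c))}.$$
The learner uses polynomially many examples from each of polynomially many teachers. Its hypothesis is a circuit and need not be a DNF formula.

The proof has two parts. First, differences among the teachers force the large Fourier coefficients of their labelings to cast shadows on all smaller sets, so these coefficients can be found by a greedy search. This alone does not identify the target. A teacher's positive region can be a tiny part of the target, and it can have exponentially many prime implicants. The second part therefore fits a model to each of many teachers at once, while minimizing the measure of a common upper envelope of the models. The individual models may be inaccurate, but we show that the envelope must be close to the target.

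Section 5 shows that the theorem fails, at least for statistical query algorithms, if certain features of the model are removed. Section 6 considers teachers who label only one or two uniform examples each. It includes a polynomial-time algorithm for DNF from independent *blurry examples* in $\{0,1,?\}^n$, when values are erased at constant, randomly perturbed, value-dependent rates. Blurry examples are the first direction for further work proposed in [FGMP96]. Section 7 gives a summary and open problems.

Our results do not give a faster algorithm for DNF in the standard model with an omniscient teacher.

## 2 Background and Related Work

**Boolean functions:** A *term* is a conjunction of literals on distinct variables, and we identify it with its $\{0,1\}$-valued indicator. An $s$-term DNF formula is a disjunction of at most $s$ terms. A decision tree with $s$ leaves and its complement are both $s$-term DNF formulas. Unless stated otherwise, $x$ is uniform on $\{0,1\}^n$. Logarithms are to base 2, and $z_+=\max(z,0)$.

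For $S\subseteq[n]$ let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat g(S)=\mathbf E[g\chi_S]$. Parseval's identity says that $\sum_S\hat g(S)^2=\mathbf E[g^2]$. The Fourier coefficients of a term $T$ are supported on subsets of its variables, and $\sum_S|\hat T(S)|=1$.

**Standard tools:** We use three published results.

- *The KM algorithm* [GL89, KM93]. Given the ability to evaluate $g:\{0,1\}^n\to[-1,1]$, it returns with probability $1-\delta$ a sparse vector that approximates every Fourier coefficient of $g$ within $\tau$. Its running time is $\mathrm{poly}(n,1/\tau,\log(1/\delta))$. The same holds for the standard orthonormal basis of any given product distribution ([KST09]; see [Fel12, Theorems 2.1 and 2.2]). We apply it only to functions that the learner has built itself.
- *The switching lemma* ([Hås86]; see [O'D14]). Suppose that every term of a DNF formula has at most $\ell$ literals. Leave each variable free independently with probability $p$, and fix the others uniformly. The restricted function has decision tree depth at least $j$ with probability at most $(5p\ell)^j$.
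- *The statistical query bound* [BFJ+94]. A statistical query [Kea98] asks for the expectation of a bounded function of a labeled example, up to a tolerance. To learn parities of $\ell$ of the $n$ variables under the uniform distribution, either the number of queries or the inverse tolerance must be $\binom n\ell^{\Omega(1)}$.

All of our sample averages are controlled by Hoeffding's inequality. Each algorithm has polynomially many randomized steps. We give each step a correspondingly small failure probability and analyze the case in which none fails.

**Related work on learning DNF:** Valiant [Val84] asked whether DNF is learnable. Jackson [Jac97] showed that it is under the uniform distribution with membership queries, and Gheorghiu [Ghe27] has recently made progress on the agnostic version of that problem. Several authors replace queries with a richer supply of examples. Bshouty and Feldman [BF02] let the learner choose product distributions. Bshouty, Mossel, O'Donnell and Servedio [BMOS05] take examples along a random walk. Kalai, Samorodnitsky and Teng [KST09] draw them from a randomly perturbed product distribution. Arpe and Mossel [AM08] learn juntas from several biased sources, and Medvedev et al. [MAC+26] study helpful changes of distribution in general. Other models expose the formula itself, through its restrictions [DRWY12] or through questions about its terms [YBC13]. In our main theorem the examples are independent and exactly uniform, and the labels do not depend on how the target is written.

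**Related work on imperfect teachers:** Angluin and Slonim [AS94] consider membership queries that go unanswered at random. Goldman, Kwek and Scott [GKS03] study examples with unspecified attribute values, and our teachers use their rule for labeling a partial example. Awasthi et al. [ABHM17] study PAC learning from a crowd with unreliable members. These papers seek to tolerate imperfection, whereas our algorithms depend on it.

**Techniques that we borrow:** Growing important sets one variable at a time comes from [BF02, BMOS05, KST09]. Recovering a DNF formula from its large low-degree coefficients is due to [KST09]. The correct-and-clip iteration in Figure 1 is based on Feldman's algorithm for that task [Fel12]; see also [TTV09]. Lemma 13 adapts the anticoncentration argument of [KST09]. The ingredients that we believe to be new are the inequality in Lemma 2 and the use of a common envelope to recover a target whose own Fourier coefficients are unavailable.

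## 3 The Model of an Ignorant Crowd

A *blurry example* is a string $\rho\in\{0,1,?\}^n$. Its *completions* are the strings obtained by replacing each "?" with a bit. For a boolean function $f$, let $f_?(\rho)$ be "+" if every completion is positive, "−" if every completion is negative, and "?" otherwise.

**Definition 1** *A* reading *is a pair $(i,v)\in[n]\times\{0,1\}$. A* teacher *is a set $B$ of readings, which it is said to* doubt. *Its* view *$x^B$ of an example $x$ is obtained by replacing $x_i$ with "?" whenever $(i,x_i)\in B$. The label that it gives to $x$ is $f_B(x)=f_?(x^B)$.*

For a set $F$ of concepts, $\mathrm{Agree}_F(x)$ is their common label on $x$ if they have one, and "?" otherwise. The labelings of consistently ignorant teachers for a class are exactly the agreements of subsets of the class [FGMP96, Lemma 4]. Our teachers are of this kind.

**Lemma 1** *If $f$ is an $s$-term DNF formula (respectively, an $s$-leaf decision tree), then $f_B=\mathrm{Agree}_F$ for a set $F$ of such formulas (respectively, trees) that contains $f$.*

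**Proof:** Let $F$ consist of all functions $f(\pi_1(x_1),\dots,\pi_n(x_n))$, where each $\pi_i:\{0,1\}\to\{0,1\}$ satisfies $\pi_i(v)=v$ whenever $(i,v)\notin B$. Each $\pi_i$ replaces a variable by a literal or a constant, which does not increase the size. As the maps vary, $(\pi_1(x_1),\dots,\pi_n(x_n))$ ranges over exactly the completions of $x^B$. □

The set $F$ may be exponentially large. Our running times depend only on the size of $f$.

**Definition 2** *A* population *is a distribution over teachers. For $0<c\le1/2$, it is* $c$-unpredictable *if each reading is doubted with probability in $[c,1-c]$, conditioned on any possible status of all the other readings.*

By averaging and the chain rule, any $r$ readings then take any prescribed status with probability at least $c^r$, even conditioned on the remaining readings.

**Definition 3** *A learner with access to a* crowd *may recruit a new teacher $B$, drawn independently from the population. It may ask any recruited teacher for a pair $(x,f_B(x))$ with a fresh uniform $x$. It is given $n,s,c$ and $0<\epsilon,\delta<1$, but neither the population nor the sets $B$. It* learns *$f$ if, with probability at least $1-\delta$, it outputs a circuit $h$ with $\Pr_x[h(x)\ne f(x)]\le\epsilon$.*

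**Comment:** Computing $f_?$ can be intractable, but our main theorem does not need a perfect reasoner. Its proof works for any common rule for labeling views, provided that the rule says "+" only when all completions are positive, and always says "+" when the view contains all the literals of a term of the target.

## 4 Positive Results for Learning From a Crowd

We first locate the Fourier coefficients that matter to the crowd. We then give a general method for recovering a DNF formula from one-sided information, and combine the two.

### 4.1 Finding the Important Sets

Fix a function $A:\{0,1,?\}^n\to[0,1]$. In our applications $A(\rho)$ is determined by the label $f_?(\rho)$, so the learner observes it. Put
$$a_B(x)=A(x^B),\qquad W(S)=\mathbf E_B\big[\hat a_B(S)^2\big].$$
Parseval's identity gives $\sum_SW(S)\le1$. If $x$ and $x'$ are two examples labeled by the same new teacher, then
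$$a_B(x)\,a_B(x')\,\chi_S(x)\,\chi_S(x')\tag{1}$$
lies in $[-1,1]$ and has expectation $W(S)$.

A single function can have a large coefficient on $S$ and none on any proper subset of $S$, as a parity does. An unpredictable crowd cannot.

**Lemma 2** *For a $c$-unpredictable population and every $i\in S$,*
$$W(S\setminus\{i\})\ \ge\ (c^2/2)\,W(S).$$

**Proof:** Let $R=S\setminus\{i\}$, and condition on the status of all readings other than $(i,0)$ and $(i,1)$. For $z\in\{0,1,?\}$, let $u_z$ be the expectation of $A(\rho)\chi_R(x)$, where $\rho$ is $x^B$ with its $i$th entry set to $z$. These three numbers do not depend on the status of the two remaining readings. The four possibilities are as follows.

| Doubted at $i$ | $\hat a_B(R)$ | $\hat a_B(S)$ |
|---|---|---|
| both values | $y_?:=u_?$ | $0$ |
| only the value 1 | $y_0:=(u_0+u_?)/2$ | $(u_0-u_?)/2=y_0-y_?$ |
| only the value 0 | $y_1:=(u_?+u_1)/2$ | $(u_?-u_1)/2=y_?-y_1$ |
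| neither value | $(u_0+u_1)/2$ | $(u_0-u_1)/2=y_0-y_1$ |

Let $Y=y_?^2+y_0^2+y_1^2$. In every row $\hat a_B(S)^2\le2Y$. Every row has conditional probability at least $c^2$, so the conditional expectation of $\hat a_B(R)^2$ is at least $c^2Y$. Averaging over the conditioning proves the lemma. □

**Lemma 3** *Let $V\ge0$ be a function on the subsets of $[n]$ with $\sum_SV(S)\le1$. Suppose that we can estimate $V(S)$ within $\xi/4$ for $|S|\le w$. With $O(n(1+1/\xi))$ estimates we can build a list of at most $1+4/\xi$ sets, each of size at most $w$, that contains every $S$ with $|S|\le w$ and $V(R)\ge\xi$ for all $R\subseteq S$.*

**Proof:** Start with the empty set. For each listed set of size less than $w$, try each extension by one element, and list it if its estimate is at least $\xi/2$. Every nonempty listed set has $V\ge\xi/4$, which bounds the length of the list. The required sets are listed by induction on their size. □

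Take $V=W$ and $\xi=(c^2/2)^w\tau^2/2$, and estimate $W$ using (1). Lemmas 2 and 3 then give a list that contains
$$\text{every }S\text{ with }|S|\le w\text{ and }W(S)\ge\tau^2/2.\tag{2}$$
This takes time $\mathrm{poly}(n,c^{-w},1/\tau,\log(1/\delta))$ and uses only two examples from each teacher.

### 4.2 A General Technique for Recovering the Target

Let $\Omega$ be a probability space that the learner can sample efficiently; one may think of it as a set of teachers. Let $a:\{0,1\}^n\times\Omega\to[0,1]$ be unknown. In this subsection expectations are over independent $x$ and $\omega\in\Omega$. We assume only that we can detect certain discrepancies between $a$ and a proposed model $b$.

**Definition 4** *A* checker *for $a$ with* margin *$\gamma\in(0,1]$ is a randomized procedure that evaluates a given $b:\{0,1\}^n\times\Omega\to[0,1]$ at points of its choice. It either accepts $b$ or returns a rational-valued function $\phi$ with $\mathbf E[\phi^2]\le1$ and $\mathbf E[\phi\,(b-a)]\ge\gamma$. Its* cost *is a bound, independent of $b$, on both its number of steps and the time needed to evaluate $\phi$.*

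Algorithm Fit (Figure 1) searches for an accepted model $b$ together with an envelope $g$ of small measure. The parameter $\lambda\in(0,1]$ is needed only in Section 6. For $\lambda=1$, Step 2 simply tries to enforce $b\le g$.

---

**Fit$(\lambda,\gamma)$**

For $\mu=0,\gamma,2\gamma,\dots,\lceil1/\gamma\rceil\gamma$, set $g\equiv0$ and $b\equiv0$, and repeat the following $\lfloor4/\gamma^2\rfloor+1$ times.

1. Estimate $\mathbf E[g]$ within $\gamma$. If the estimate exceeds $\mu+2\gamma$, set $\phi\equiv0$ and $\psi\equiv1$, and go to Step 4.
2. Estimate $\mathbf E[(b-1+\lambda-\lambda g)_+]$ within $\gamma$. If the estimate exceeds $3\gamma$, let $\phi$ be the indicator of $b>1-\lambda+\lambda g$. Draw a fresh sample $\omega_1,\dots,\omega_N$, set $\psi(x)=-\frac\lambda N\sum_j\phi(x,\omega_j)$, and go to Step 4.
3. Run the checker on $b$. If it accepts, halt and return $(g,b)$. Otherwise let $\phi$ be the function it returns, and set $\psi\equiv0$.
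4. Replace $b$ by $b-\frac\gamma2\phi$ and $g$ by $g-\frac\gamma2\psi$. Clip both functions to $[0,1]$.

*Figure 1: Fitting a model beneath a small envelope.*

---

**Lemma 4** *Suppose that an unknown boolean function $f^*$ satisfies $a(x,\omega)\le1-\lambda+\lambda f^*(x)$ for all $x$ and $\omega$. With probability $1-\delta$, Fit returns functions $g$ and $b$ such that the checker accepts $b$ and*
$$\mathbf E[g]\le\mathbf E[f^*]+4\gamma,\qquad \mathbf E[(b-1+\lambda-\lambda g)_+]\le4\gamma.$$
*The running time, and the time to evaluate $g$ and $b$, are polynomial in $n$, $1/\gamma$, $\log(1/\delta)$ and the cost of the checker.*

**Proof:** In Step 2 take $N=O(\gamma^{-2}(n+\log(1/\gamma\delta)))$. By a union bound over $x$, the sample average is then within $\gamma$ of $\mathbf E_\omega[\phi(x,\omega)]$ for every $x$.

Consider a pass with $\mu\ge\mathbf E[f^*]$. We claim that on reaching Step 4,
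$$\mathbf E[\psi\,(g-f^*)]+\mathbf E[\phi\,(b-a)]\ \ge\ \gamma.\tag{3}$$
If we come from Step 1, this holds because $\mathbf E[g]>\mu+\gamma$. If we come from Step 3, it is the guarantee of the checker. If we come from Step 2, the left side of (3) is at least
$$\mathbf E\big[\phi\,\big((b-\lambda g)-(a-\lambda f^*)\big)\big]-\gamma\ \ge\ \mathbf E[(b-1+\lambda-\lambda g)_+]-\gamma\ >\ \gamma.$$

In every case $\mathbf E[\psi^2]+\mathbf E[\phi^2]\le2$. Consider the potential
$$\Phi=\mathbf E[(g-f^*)^2]+\mathbf E[(b-a)^2].$$
By (3), the subtraction in Step 4 decreases $\Phi$ by at least $\gamma^2-2(\gamma/2)^2=\gamma^2/2$. Clipping cannot increase $\Phi$, since $f^*$ and $a$ take values in $[0,1]$. Initially $\Phi\le2$, so this pass makes at most $4/\gamma^2$ updates and then returns.

Fit therefore returns in some pass with $\mu<\mathbf E[f^*]+\gamma$. At that point neither of the tests in Steps 1 and 2 was triggered, which gives the two inequalities.

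We store $g$ and $b$ as the sequence of updates made in the current pass. To evaluate them at $(x,\omega)$, replay the updates. Keep track of $g(x)$, of $b(x,\omega)$, and of $b(x,\omega')$ for every $\omega'$ in the samples of Step 2. Each update refers only to the current values in this polynomial-size table. The updates add rationals of polynomial length, so the numbers stay of polynomial length. □

For the rest of the paper let
$$w=\lceil\log(16s/\epsilon)\rceil,$$
except where another value is specified, and call a term *short* if it has at most $w$ literals. The other terms of an $s$-term formula cover probability at most $s2^{-w}\le\epsilon/16$.

**Theorem 5** *Let $f$ be an $s$-term DNF formula, let $\lambda,\theta\in(0,1]$, and put $\eta=\epsilon\lambda\theta/(64s)$. Suppose that the following hold.*

1. *For all negative $x$ outside a set of probability at most $\epsilon/8$, and for all $\omega$, we have $a(x,\omega)\le1-\lambda$.*
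2. *Each short term $T$ of $f$ has a set $G_T\subseteq\Omega$ of probability at least $\theta$ such that $a(x,\omega)=1$ whenever $T(x)=1$ and $\omega\in G_T$.*
3. *We have a checker with margin $\gamma\le\eta$ that accepts $b$ only if $\mathbf E[T\,\mathbf 1_{G_T}(a-b)]\le\eta$ for every short term $T$ of $f$.*

*Let $g$ be the envelope returned by Fit. Then, with probability $1-\delta$, the indicator of $g\ge1/2$ has error at most $\epsilon$.*

**Proof:** Let $f^*$ be $f$ with the exceptional examples of condition 1 made positive. Lemma 4 applies, and gives $\mathbf E[g]\le\mathbf E[f]+\epsilon/8+4\eta$.

Pointwise we have $\lambda(1-g)\le(1-b)+(b-1+\lambda-\lambda g)_+$. For a short term $T$, multiply by $T\mathbf 1_{G_T}$ and take expectations. Since $g$ does not depend on $\omega$, and $a=1$ wherever $T\mathbf 1_{G_T}=1$, we get
$$\lambda\theta\,\mathbf E[T(1-g)]\ \le\ \mathbf E[T\,\mathbf 1_{G_T}(a-b)]+4\gamma\ \le\ 5\eta.$$
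Summing over the terms gives $\mathbf E[f(1-g)]\le5\epsilon/64+\epsilon/16$.

Thus $g$ nearly covers $f$, and it has little measure to spare elsewhere. More precisely, since $f$ is boolean,
$$\mathbf E|f-g|=\mathbf E[g]-\mathbf E[f]+2\,\mathbf E[f(1-g)]\le\frac\epsilon8+\frac{4\epsilon}{64}+\frac{10\epsilon}{64}+\frac\epsilon8<\frac\epsilon2.$$
Rounding $g$ gives the wrong value only where $|f-g|\ge1/2$. □

### 4.3 Learning DNF Formulas

We now take $\Omega=[m]$ with the uniform distribution. For $y\in\mathbb R^m$ put $\|y\|^2=\frac1m\sum_ty_t^2$, and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product. Write $\hat a(S)\in\mathbb R^m$ for the vector whose $t$th entry is the Fourier coefficient of $a(\cdot,t)$ on $S$.

**Lemma 6** *Suppose that we are given vectors $\alpha(S)\in[-1,1]^m$, zero outside a list $L$, with $\|\alpha(S)-\hat a(S)\|\le\tau$ for all $|S|\le w$. Then there is a checker with margin $\tau^2$ that accepts $b$ only if $\|\hat b(S)-\hat a(S)\|\le6\tau$ for all $|S|\le w$. Its cost is $\mathrm{poly}(n,m,|L|,1/\tau,\log(1/\delta))$.*

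**Proof:** Run the KM algorithm with accuracy $\tau$ on each $b(\cdot,t)$, and clip the results to $[-1,1]$. This gives vectors $\beta(S)$. The difference $e(S)=\beta(S)-\alpha(S)$ is nonzero for only polynomially many $S$. For $|S|\le w$ it is within $2\tau$ of $\hat b(S)-\hat a(S)$.

Accept if $\|e(S)\|\le4\tau$ for all $|S|\le w$. Otherwise choose such an $S$ with $\|e\|>4\tau$, where $e=e(S)$, and return $\phi(x,t)=e_t\chi_S(x)/2$. Then $\mathbf E[\phi^2]\le1$, and
$$\mathbf E[\phi\,(b-a)]=\tfrac12\langle e,\hat b(S)-\hat a(S)\rangle\ge\tfrac12\|e\|(\|e\|-2\tau)\ge\tau^2.\qquad\square$$

It matters that the error is measured on average over the teachers. A particular teacher may have a large coefficient that few others share, and the list (2) need not contain it.

**Lemma 7** *Let the population be $c$-unpredictable, let $w\ge1$ be any integer, and let $0<\tau\le1$. Recruit a panel of new teachers $B_1,\dots,B_m$, where*
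$$m=\Theta\big(\tau^{-4}(w\log(2n+1)+\log(1/\delta))\big),$$
*and put $a(x,t)=A(x^{B_t})$. With probability $1-\delta$, we can compute the vectors required by Lemma 6 in time $\mathrm{poly}(n,c^{-w},1/\tau,\log(1/\delta))$.*

**Proof:** Using other teachers, build a list $L$ satisfying (2). For $S\in L$, estimate each entry of $\hat a(S)$ within $\tau$ from the examples of the corresponding panel member. For $S\notin L$ set $\alpha(S)=0$.

For each $S$, the quantity $\|\hat a(S)\|^2$ is an average of $m$ independent variables in $[0,1]$ with mean $W(S)$. There are at most $(n+1)^w$ sets of size at most $w$. By Hoeffding's inequality, $\|\hat a(S)\|^2\le W(S)+\tau^2/2$ for all of them. For those outside $L$ this is at most $\tau^2$. □

We can now prove the main result.

**Theorem 8** *From a crowd with any $c$-unpredictable population, $s$-term DNF formulas are learnable under the uniform distribution in time*
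$$\mathrm{poly}(n,\log(1/\delta))\cdot(2s/\epsilon)^{O(\log(1/c))}.$$
*In particular, the time is polynomial for every constant $c>0$.*

**Proof:** Let $A$ be the indicator of the label "+". Put
$$\lambda=1,\qquad\theta=c^w/2,\qquad\eta=\epsilon\theta/(64s),\qquad\tau=\eta/6.$$
Recruit the panel of Lemma 7, and run Fit with the checker of Lemma 6. We verify the three conditions of Theorem 5.

An example is a completion of every view of it. Hence no teacher labels a negative example "+", and condition 1 holds with no exceptions.

For a short term $T$, let $G_T$ be the set of panel members who doubt none of the readings that $T$ requires. Such a member labels every example satisfying $T$ with "+". A random teacher has this property with probability at least $c^w$. There are at most $(2n+1)^w$ short terms, and $\tau^2/2\le c^w/2$. By Hoeffding's inequality every $G_T$ contains at least a $\theta$ fraction of the panel. This is condition 2.

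Finally, the margin is $\tau^2\le\eta$. If the checker accepts $b$, then
$$\mathbf E[T\,\mathbf 1_{G_T}(a-b)]=\sum_S\hat T(S)\,\big\langle\mathbf 1_{G_T},\hat a(S)-\hat b(S)\big\rangle\le6\tau\sum_S|\hat T(S)|=\eta.$$
This is condition 3.

The total time is $\mathrm{poly}(n,c^{-w},s/\epsilon,\log(1/\delta))$, and $c^{-w}\le(32s/\epsilon)^{\log(1/c)}$. □

### 4.4 Learning the Gaps of a Teacher

The goal in [FGMP96] is to reproduce a teacher's ternary labeling, including its "?" answers. For decision trees, meeting a teacher's colleagues makes this possible without queries.

**Theorem 9** *Let $f$ be an $s$-leaf decision tree, and let the population be $c$-unpredictable for a constant $c$. Given a randomly drawn teacher $B$ and access to the crowd, we can find in time $\mathrm{poly}(n,s,1/\epsilon,1/\delta)$ a ternary function $h$ such that $\Pr_x[h(x)\ne f_B(x)]\le\epsilon$ for uniform $x$. The success probability, which includes the draw of $B$, is at least $1-\delta$.*

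**Proof:** It suffices to learn each of the predicates $f_B\ne$ "−" and $f_B\ne$ "+" with error $\epsilon/2$ and failure probability $\delta/2$. By symmetry we treat only the first. Let $A$ indicate that the label is not "−", and put
$$\nu=\epsilon\delta/400,\qquad w=\lceil(2/c)\ln(s/\nu)\rceil,\qquad\tau=\nu/(s2^w).$$
Place $B$ at a uniformly random position in the panel of Lemma 7. The ordered panel is then independent of this position. Lemma 4, with $f^*\equiv1$ and $\lambda=1$, yields a function $b$ accepted by the checker of Lemma 6.

For the term $T$ of a positive leaf, let $T_t$ keep those literals of $T$ whose opposite readings are not in $B_t$. The view $x^{B_t}$ has a completion satisfying $T$ exactly when $T_t(x)=1$. Hence $a(\cdot,t)$ is the disjunction of the terms $T_t$.

For a random teacher and example, each successive literal of $T$ is contradicted by the view with conditional probability at least $c/2$. The leaves deeper than $w$ therefore contribute expected probability at most $s(1-c/2)^w\le\nu$. By Hoeffding's inequality they contribute at most $2\nu$ on average over the panel.

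For any other leaf, expand $T_t$ over the subsets of the variables of $T$. Averaging over $t$ gives
$$\mathbf E[T_t(1-b)]=\mathbf E[T_t(a-b)]\le2^w\cdot6\tau=6\nu/s.$$
Also $\mathbf E[b-a]\le\|\hat b(\emptyset)-\hat a(\emptyset)\|\le6\nu$. Since $a$ is boolean,
$$\mathbf E|a-b|=\mathbf E[b-a]+2\,\mathbf E[a(1-b)]\le22\nu.$$
Rounding $b$ gives average error at most $44\nu$ over the panel. By Markov's inequality, the error at the position of $B$ exceeds $\epsilon/2$ with probability at most $88\nu/\epsilon<\delta/4$. Allow another $\delta/4$ for all the other failures. □

## 5 Negative Results

The algorithm of Theorem 8 uses labels only to estimate Fourier coefficients of individual teachers and averages of their squares. It can therefore be run with statistical queries to individual teachers. The following observation shows that, for such algorithms, the advantage of the crowd is unconditional. It also explains two features of our model.

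**Observation 10** *In each of the following settings, learning $n$-leaf decision trees under the uniform distribution by statistical queries requires $n^{\Omega(\log n)}$ queries or inverse tolerance.*

1. *The teacher is omniscient.*
2. *The teachers doubt whole attributes: independently for each $i$, a teacher doubts both readings of $i$ or neither, with equal probability.*
3. *Each reading is doubted independently with probability $1/2$, but every example comes from a new teacher, so that queries refer to the pooled distribution of labeled examples.*

**Proof:** A parity of $\ell=\lfloor\log n\rfloor$ variables is a decision tree with at most $n$ leaves. Setting 1 is the statistical query bound of Section 2. In setting 2, a teacher is omniscient with probability $2^{-\ell}$ and otherwise always answers "?". In setting 3, each label is given with probability $2^{-\ell}$, independently of $x$. Both can be simulated from an omniscient teacher without knowing the parity. □

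Some restriction on the distribution of examples is also necessary.

**Observation 11** *Suppose that each reading is doubted independently with probability $1/2$. Learning $n$-term DNF formulas under arbitrary distributions, with $\epsilon=\delta=1/3$, requires $\Omega(2^n)$ teachers.*

**Proof:** Put all the probability on $1^n$, and let the target be either $x_1\wedge\dots\wedge x_n$ or its complement. In both cases a teacher answers "?" except with probability $2^{-n}$. With at most $2^n/10$ teachers, the learner sees only "?" with probability at least $0.9$. It then fails on one of the two targets with probability at least $0.45$. □

## 6 Learning When Each Teacher Labels Few Examples

Examples remain uniform throughout this section. We first show that, for decision trees, a second label from each teacher already overcomes setting 3 of Observation 10.

**Theorem 12** *From any $c$-unpredictable population, $s$-leaf decision trees are learnable within the time bound of Theorem 8, using at most two examples from each teacher.*

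**Proof:** Let $A$ indicate that the label is not "−". Let $\Omega$ be a single point, and put $a(x)=\mathbf E_B[A(x^B)]$. Then $a=1$ on all positive examples, so condition 2 of Theorem 5 holds with $\theta=1$.

A negative example that reaches a leaf of depth at most $w$ is labeled "−" by any teacher who trusts the readings on its path. Deeper leaves have total probability at most $\epsilon/16$. So condition 1 holds with $\lambda=c^w$.

Put $\tau=\eta/6$. Since $\hat a(S)^2\le W(S)$, the list (2) contains every $S$ with $|S|\le w$ and $|\hat a(S)|\ge\tau$. Estimate the listed coefficients using one example from each of many teachers. Lemma 6 with $m=1$ now gives a checker, and it satisfies condition 3 because $\sum_S|\hat T(S)|=1$. □

Now suppose that every example comes from a new teacher, so that the labeled examples are independent and identically distributed. By Observation 10, statistical query algorithms cannot handle every population. We exclude the bad populations by a random perturbation, in the manner of [KST09].

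**Definition 5** *A population is* $\Delta$-smoothed *if each reading $(i,v)$ is doubted independently with a rate $p_{i,v}$. The $2n$ rates are drawn once, independently of one another and after the target is fixed. Each is uniform on its own subinterval of $[0,1]$ of length $\Delta$.*

The learner knows $\Delta$ but not the rates. Success probabilities below include the draw of the rates.

Fix $A$, and put $k(x)=\mathbf E_B[A(x^B)]$ and $q_{i,v}=1-p_{i,v}$. For $R\subseteq[n]$ and $z\in\{0,1,?\}^R$, let $u_R(z)$ be the expectation of $A$ on a random view whose entries in $R$ have been replaced by $z$. This function depends only on the rates outside $R$. The constant function and the indicators of 0 and 1 form a basis for the functions on $\{0,1,?\}$, so there is a unique expansion
$$u_R(z)=\sum_{Q\subseteq R}\ \sum_{\sigma\in\{0,1\}^Q}D_{Q,\sigma}\,\mathbf 1[z_Q=\sigma].\tag{4}$$
Let $M_R=\max_{\sigma\in\{0,1\}^R}|D_{R,\sigma}|$. Taking expectations gives, for $S\subseteq R$,
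$$\hat k(S)=\sum_{S\subseteq Q\subseteq R}\ \sum_{\sigma\in\{0,1\}^Q}D_{Q,\sigma}\,\chi_S(\sigma)\prod_{i\in Q}\frac{q_{i,\sigma_i}}2.\tag{5}$$
In particular, $|\hat k(R)|\le M_R$.

**Lemma 13** *For a $\Delta$-smoothed population, using one example from each teacher, we can build with probability $1-\delta$ a list that contains every $R$ with $|R|\le w$ and $M_R\ge\tau$. The time is $\mathrm{poly}(n,(2/\Delta)^w,1/\tau,1/\delta)$.*

**Proof:** Let $P$ be a multilinear polynomial in $r$ independent variables, each uniform on an interval of length $\Delta$. Let $\Lambda\ne0$ be the coefficient of the product of all the variables. Then
$$\mathbf E[P^2]\ge\Lambda^2(\Delta^2/12)^r,\qquad \mathbf E\big[|P|^{-1/2}\big]\le|\Lambda|^{-1/2}(8/\Delta)^{r/2}.\tag{6}$$
To see this, write $P=yP_1+P_0$ for the last variable $y$. The variance of $y$ is $\Delta^2/12$. The average of $|y-y_0|^{-1/2}$ over the interval is largest when $y_0$ is its midpoint, where it equals $(8/\Delta)^{1/2}$. Integrating over $y$ and applying induction to $P_1$ gives both bounds.

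Fix $R$ of size $r\le w$, and condition on the rates outside $R$. This determines $M_R$ and a pattern $\sigma$ attaining it. Condition also on $q_{i,1-\sigma_i}$ for $i\in R$. By (5), each $\hat k(S)$ with $S\subseteq R$ is now multilinear in the $r$ variables $q_{i,\sigma_i}$, with $|\Lambda|=2^{-r}M_R$.

The first bound in (6), with $S=R$, gives $\mathbf E[M_R^2]\le(48/\Delta^2)^w\,\mathbf E[\hat k(R)^2]$. By Markov's inequality and Parseval's identity,
$$\sum_{|R|\le w}\Pr[M_R\ge\tau]\le\tau^{-2}(48/\Delta^2)^w.$$
The second bound gives, for $S\subseteq R$ and $\zeta>0$,
$$\Pr\big[\,|\hat k(S)|<\zeta\ \big|\ M_R\ge\tau\,\big]\le(\zeta/\tau)^{1/2}(16/\Delta)^{w/2}.$$
Each $R$ has at most $2^w$ subsets. So the probability that some $R$ with $|R|\le w$ and $M_R\ge\tau$ has a subset $S$ with $|\hat k(S)|<\zeta$ is at most
$$\zeta^{1/2}\,\tau^{-5/2}\,(384\,\Delta^{-5/2})^w.$$
This equals $\delta/2$ for $\zeta=(\delta/2)^2\tau^5(\Delta^5/384^2)^w$. Now apply Lemma 3 with $V(S)=\hat k(S)^2$ and $\xi=\zeta^2$. Each $\hat k(S)$ is the expectation of the observed quantity $A(x^B)\chi_S(x)$. □

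**Theorem 14** *Suppose that each uniform example is labeled by a new teacher from a $\Delta$-smoothed population.*

1. *If all the intervals lie in $[0,1-c]$, and $c,\Delta>0$ are constants, then $s$-leaf decision trees are learnable in time $\mathrm{poly}(n,s,1/\epsilon,1/\delta)$.*
2. *If all the intervals equal $[0,1/(80w)]$, then $s$-term DNF formulas are learnable in time $\mathrm{poly}(n,1/\delta)\cdot w^{O(w)}$. This is $n^{O(\log\log n)}$ when $s$, $1/\epsilon$ and $1/\delta$ are polynomial in $n$.*

**Proof:** Follow the proof of Theorem 12, where $a=k$, but obtain the list from Lemma 13. Since $|\hat k(R)|\le M_R$, the list contains all the required sets. This proves Part 1. For Part 2, it remains only to establish condition 1 of Theorem 5 with $\lambda=\epsilon/64$.

Let $J$ contain each attribute independently with probability $1/(40w)$, and fix the attributes outside $J$ according to $x$. A term with more than $4w$ literals survives with probability at most $(41/80)^{4w}\le2^{-2w}$. So all such terms vanish except with probability $\epsilon/256$. Apply the switching lemma to the remaining terms with $j=\lceil\log(32/\epsilon)\rceil$. We find that the restriction of $f$ has depth less than $j$, except with probability at most $\epsilon/16$. By Markov's inequality, for all $x$ outside a set of probability $\epsilon/8$, this depth bound holds with probability at least $1/2$ over $J$.

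Fix such a negative $x$. We may generate the set of attributes erased in $x^B$ by keeping each $i\in J$ with probability $40w\,p_{i,x_i}\le1/2$. With probability at least $2^{-(j-1)}\ge\epsilon/32$, this set avoids the path of $x$ in the restricted tree. All completions of the view then follow that path, and the label is "−". Hence $k(x)\le1-\epsilon/64$. □

Finally, suppose that the learner receives the teacher's view in place of the example. Its data then consist of independent blurry examples with blurry labels. In this setting we recover polynomial time for all DNF formulas.

**Theorem 15** *Let $c,\Delta>0$ be constants, and let the population be $\Delta$-smoothed with all intervals in $[c,1-c]$. Given independent pairs $(x^B,f_?(x^B))$, each with a new uniform $x$ and a new $B$, we can learn $s$-term DNF formulas under the uniform distribution in time $\mathrm{poly}(n,s,1/\epsilon,1/\delta)$.*

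**Proof:** Assume first that the rates are known. Let $\Omega$ be the population, let $A$ indicate the label "+", and put $a(x,B)=A(x^B)$. As in Theorem 8, conditions 1 and 2 of Theorem 5 hold with $\lambda=1$ and $\theta=c^w$, where $G_T$ is the set of teachers who trust all the readings that $T$ requires. We construct a checker.

Given a view $\rho$, draw $(x,B)$ from its conditional distribution given $x^B=\rho$. This can be done separately for each attribute. It produces random examples of $a$ under a product distribution on $3n$ bits, three for each attribute. Let $\{\phi_U\}$ be the orthonormal basis of this distribution, indexed by sets $U$ of bits, and put $a_U=\mathbf E[a\phi_U]$.

If $R$ is the set of attributes that $U$ touches, then
$$|a_U|\le M_R.\tag{7}$$
Indeed, the conditional expectation of $a$, given the bits of the attributes in $R$, is $u_R$ evaluated at the view. In (4), a summand with $Q\ne R$ ignores an attribute that $U$ touches, so it is orthogonal to $\phi_U$. The summands with $Q=R$ have disjoint supports, so their sum is bounded in absolute value by $M_R$. Since $\mathbf E|\phi_U|\le1$, (7) follows.

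Put $\tau=\eta/(5\cdot2^w)$, and apply Lemma 13 with threshold $\tau/2$. For each listed $R$, estimate within $\tau/2$ the at most $8^w$ coefficients $a_U$ that touch exactly $R$. Use zero for the others. By (7), we now know $a_U$ within $\tau/2$ for every $U$ that touches at most $w$ attributes. The rest of the argument needs only accuracy $\tau$.

The checker estimates the coefficients of $b$ within $\tau$, using the product version of the KM algorithm. If the two estimates differ by more than $3\tau$ for some $U$ touching at most $w$ attributes, it returns $\phi_U/2$ with the appropriate sign, rounded to rational values. This gives margin $\tau/4$. Otherwise it accepts, and all these coefficients of $a$ and $b$ agree within $5\tau$.

The function $T\mathbf 1_{G_T}$ depends on at most $2w$ bits, which belong to at most $w$ attributes. By the Cauchy–Schwarz inequality, the absolute values of its coefficients sum to at most $2^w$. Acceptance therefore implies $\mathbf E[T\mathbf 1_{G_T}(a-b)]\le5\tau2^w=\eta$, which is condition 3.

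It remains to remove the assumption that the rates are known. Since $\Pr[\rho_i=v]=q_{i,v}/2$, we can estimate each rate within $\nu$ by a number in $[c,1-c]$. Use these estimates to define $\Omega$, the basis and the conditional sampling. Conditions 1 and 2 still hold. The true, estimated and sampled distributions of $(x,B)$ are within $O(n\nu)$ of one another in total variation. Each basis function on at most $3w$ bits is bounded by $c^{-O(w)}$, and it changes by at most $\nu c^{-O(w)}$.

The labels are used only to estimate the numbers $\hat k(S)$ and $a_U$ to inverse-polynomial accuracy. These numbers, and the means of their estimators, change by at most $n\nu c^{-O(w)}$. An inverse-polynomial $\nu$ therefore preserves all the required accuracies. □

## 7 Conclusions

We have shown that, under the uniform distribution, DNF formulas are learnable in polynomial time from an unpredictable crowd of consistently ignorant teachers. The teachers only withhold labels that an omniscient teacher would give, but the pattern of what they withhold exposes the structure of the target. Table 1 summarizes the results.

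| Source of labels | Decision trees | DNF |
|---|---|---|
| Omniscient teacher | SQ-hard (10) | SQ-hard (10) |
| Crowd that doubts whole attributes | SQ-hard (10) | SQ-hard (10) |
| Unpredictable crowd, many examples per teacher | yes (8) | yes (8) |
| Unpredictable crowd, two examples per teacher | yes (12) | open |
| One example per teacher, all rates $1/2$ | SQ-hard (10) | SQ-hard (10) |
| One example per teacher, smoothed constant rates | yes (14) | open |
| One example per teacher, rates uniform on $[0,1/(80w)]$ | $n^{O(\log\log n)}$ (14) | $n^{O(\log\log n)}$ (14) |
| One blurry example per teacher, smoothed constant rates | yes (15) | yes (15) |

*Table 1: Learning polynomial-size targets under the uniform distribution without membership queries. "Yes" means polynomial time for constant $c$ and $\Delta$. "SQ-hard" means an $n^{\Omega(\log n)}$ lower bound for statistical queries. Numbers refer to the theorems and observations above.*

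Besides the open entries of the table, the following questions remain.

- Does Theorem 8 extend to natural distributions of examples whose attributes are dependent? Lemma 2 uses their independence, and Observation 11 rules out arbitrary distributions.
- Does Theorem 15 hold when the two values of each attribute share one smoothed rate, so that erasures are independent of the data?
- Our teachers never give a wrong label. How large a fraction of teachers who label arbitrarily can be tolerated?
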